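# A Square-Root-Logarithmic Barrier for Sparse Clustering with Davies–Bouldin Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davies–Bouldin sparse clustering maximizes a weighted sum of variable-wise ratios of between-cluster to within-cluster dispersion. Arjdal, Alahiane, Elharfaoui and Rachdi recently stated a screening theorem for an expectile version of this criterion and left partition recovery open. We study the global maximizers of the criterion for Gaussian mixtures with identity covariance. Without a lower bound on cluster sizes, screening can fail at every fixed signal strength. With such a bound, two well-separated clusters are recovered. For $K\ge3$ clusters, however, there are arbitrarily well-separated mixtures on which the accuracy is at most $2/K+\varepsilon$, even when the cluster proportions are known. We then determine how fast a replacement score can grow. For $K\ge3$, consider any symmetric monotone function of the Davies–Bouldin ratios and the total-to-within variance ratio. If it grows faster than $\sqrt{\ln t}$ on a variable that splits the clusters into two groups at ratio $t$, it misclassifies a constant fraction of some arbitrarily well-separated mixture. This rate is sharp. With a large enough sparsity bound and $\ln p=o(n)$, the square root of the log variance ratio has error at most $\exp(-\xi/8+O(\sqrt\xi))$ on every fixed mixture with large squared separation $\xi$, which is the Bayes exponent.

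**Keywords:** sparse clustering; Davies–Bouldin index; expectile dissimilarity; variable screening; inconsistency; lower bound

**MSC:** 62H30; 62F12

## 1. Introduction

Sparse clustering gives each variable a score that measures how well it supports a partition. It then maximizes a weighted sum of the scores over partitions and over weights subject to $\ell_1$ and $\ell_2$ bounds [1]. This paper asks which scores allow the maximizer to find well-separated clusters.

### 1.1. Davies–Bouldin Scores

The DBI-SC method of Wang et al. [2] uses a variable-wise adaptation of the Davies–Bouldin index [3]. Arjdal et al. [4] add an asymmetric expectile dissimilarity and learned ordinal scores. Their Theorem 1 asserts that all informative variables receive positive weight with probability tending to one. Their Remark 4 and Section 7.5 leave recovery of the partition as an open problem.

### 1.2. Research Gap and Contributions

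A dispersion ratio is unbounded, and cutting a cloud of points into thin slices multiplies it by a constant. Slicing a strong variable may therefore be worth more than everything a weaker variable contributes. We quantify this effect for global maximizers in the Gaussian model of [4], using continuous variables only.

First, we answer the partition-recovery question. When cluster sizes are bounded below, recovery at large separation holds for $K=2$ (Proposition 2) and fails in general for every $K\ge3$ (Theorem 1). Without a size bound, the screening assertion of [4] is itself false for the maximizer (Proposition 1).

Second, we show that the failure extends to a whole class of monotone scores. For $K\ge3$, recovery at large separation forces the score to grow no faster than the square root of a logarithm (Theorem 2).

Third, we show that a score with exactly this growth succeeds (Theorem 3). Its signal threshold depends neither on the number of informative variables nor on the strength of the strongest one.

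### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model and the scores. Section 4 states the results and Section 5 concludes. Appendix A contains all proofs.

## 2. Related Work

### 2.1. Sparse Clustering

Chang et al. [5] prove feature-selection consistency for an $\ell_\infty/\ell_0$ variant of sparse $k$-means. Kim and Lim [6] prove that sparse $k$-means converges to its population optimizer, and note that this optimizer is hard to identify. Zhao et al. [7] obtain selection and clustering guarantees for a thresholded spatial-median procedure. Statistical and computational limits for sparse two-component Gaussian mixtures appear in [8,9]. Those limits concern weak signals, whereas our counterexamples have arbitrarily strong ones.

### 2.2. Validity Indices as Objectives

The closest precedent for our negative results is the experimental study of Gagolewski et al. [10]. They optimize many validity indices, including Davies–Bouldin, and often obtain partitions far from the reference ones. It is also classical that optimizing over labels biases parameter estimates [11]. We know of no earlier theorem identifying the admissible growth of a variable-wise score.

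### 2.3. Ideas Used Here

The score in Theorem 3 embeds a classical criterion in the framework of [1]. That criterion is the product of within-cluster variances, the diagonal form of the determinant criterion [12,13]. The exponent $\xi/8$ is known for Lloyd's algorithm [14], and our proof uses the center-distance loss found in [15]. The exchange argument for Theorem 1 is a quantitative relative of those used for nested optimal partitions [16].

## 3. Methodology

### 3.1. Data-Generating Model

We observe $X_i=\mu_{\phi_i}+Z_i\in\mathbb R^p$ for $i=1,\dots,n$. The labels $\phi_i$ and the vectors $Z_i\sim\mathcal N(0,I_p)$ are all independent, and $\mathbb P(\phi_i=k)=\pi_k>0$ for $k=1,\dots,K$. The signal variables form the set $S=\{1,\dots,s\}$. The others are noise variables, with $\mu_{kj}=0$. Put

$$\xi=\min_{k\ne l}\|\mu_k-\mu_l\|^2,\qquad \beta_j=\operatorname{Var}(\mu_{\phi_1j}).$$

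As in [4], $\xi_1$ and $\xi_2$ are the minimum and the maximum of $\max_l(\mu_{kj}-\mu_{lj})^2$ over all $k$ and all $j\in S$.

Unless stated otherwise, only $p$ varies with $n$. We write *whp* for "with probability tending to one". True groups are called *classes*, and the members of a candidate partition $C=(C_1,\dots,C_K)$ are called *parts*. The error $\operatorname{err}(C)$ is the misclassified fraction under the best matching of parts to classes.

### 3.2. Objective Function

Let $n_k=|C_k|\ge2$. Let $m_{kj}$ and $v_{kj}$ be the mean and the variance, with divisor $n_k$, of variable $j$ on $C_k$. The expectile dissimilarity is $d_\tau(x)=2\tau x^2$ for $x>0$ and $d_\tau(x)=2(1-\tau)x^2$ otherwise. Following [4], define

$$\sigma_{kj}=\frac{2n_kv_{kj}}{n_k-1},\qquad \theta_{kl,j}(\tau)=\frac1{n_kn_l}\sum_{i\in C_k}\sum_{i'\in C_l}d_\tau(X_{ij}-X_{i'j}),\qquad R_{kl,j}(\tau)=\frac{\theta_{kl,j}(\tau)}{\sigma_{kj}+\sigma_{lj}}.$$

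Since $d_\tau(x)+d_\tau(-x)=2x^2$,

$$\theta_{kl,j}(\tau)+\theta_{lk,j}(\tau)=2\{v_{kj}+v_{lj}+(m_{kj}-m_{lj})^2\}.\tag{1}$$

The adjusted Davies–Bouldin score is

$$a_j(C,\tau)=\frac1K\sum_{k=1}^K\max_{l\ne k}R_{kl,j}(\tau).\tag{2}$$

For a score $a_j$ and a fixed sparsity bound $b\ge1$, the sparse clustering problem is

$$\max\Big\{\sum_{j=1}^pw_ja_j:\ C\in\mathcal P_n,\ w\ge0,\ \|w\|_2\le1,\ \|w\|_1\le b\Big\}.\tag{3}$$

With score (2), we also maximize over $\tau$ in a compact set $I\subset(0,1)$. The choice $I=\{1/2\}$ gives the symmetric criterion of [2]. Standardizing the columns changes none of the scores in this paper.

We use three properties of the nonempty family $\mathcal P_n$ of admissible partitions:

- It is *size-defined* if membership depends only on $(n_1,\dots,n_K)$.
- It has *floor* $\rho$ if all its parts have at least $\rho n$ points.
- It is *compatible* if whp it contains a partition with error $o(1)$.

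For example, prescribing $n_k=\pi_kn+O(1)$ gives all three properties, for any $\rho<\min_k\pi_k$.

### 3.3. Ratio Scores

Let $T_j$ be the sample variance of variable $j$, with divisor $n$. Put $W_j=\sum_k(n_k/n)v_{kj}$ and $F_j=T_j/W_j$.

**Definition 1** (Ratio score). *A ratio score has the form*

$$a_j=\Phi\big((R_{kl,j}(1/2))_{k<l},\,F_j\big),$$

*where $\Phi$ is finite, nonnegative, nondecreasing in each argument and invariant under relabeling of the parts.*

*Split $\{1,\dots,K\}$ into two nonempty groups. Evaluate $\Phi$ with $R_{kl}=t$ across the groups, $R_{kl}=1/2$ within them, and $F=t$. The largest value over all splits is the* growth function $h(t)$.

No continuity or homogeneity is assumed. Score (2) at $\tau=1/2$ has $h(t)=t$. The growth is still linear if the maximum in (2) is replaced by a mean or a minimum. It is also linear for $F_j-1$, which is proportional to the variable-wise Calinski–Harabasz index [17]. Every nonnegative increasing function of a ratio score is a ratio score.

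### 3.4. Two-Sided Mixtures

For $2\le K_0<K$ and $\Delta\ge2B>0$, the mixture $\mathcal M(K_0,\Delta,B)$ has $\pi_k=1/K$ and $s=2$.

- The first $K_0$ classes form *side 0* and have $\mu_{k1}=0$. The others form *side 1* and have $\mu_{k1}=\Delta$.
- The second variable has $\mu_{k2}=B\nu_k$. On each side, the $\nu_k$ form an arithmetic progression with step 2 and mean 0.

Thus variable 1 identifies the side, variable 2 identifies the class within the side, and $\xi=4B^2$.

## 4. Theoretical Properties

### 4.1. Screening without a Size Floor

For continuous variables, Theorem 1 of [4] assumes that $\ln p=o(n)$, that $b$ lies in a specified subinterval of $[1,\sqrt s]$, and that

$$s^2\le\frac{\xi_1^4}{2048\,\xi_2^2(1+\xi_2)\ln K}.\tag{4}$$

Condition (4) holds once the means are multiplied by a large enough constant.

**Proposition 1.** *Let $K\ge2$, $s=b=1$ and $p=\lceil e^{\sqrt n}\rceil$, and admit all partitions with $n_k\ge2$. For any fixed means, whp every maximizer of (3) with score (2) gives the signal variable weight zero.*

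This example meets all three assumptions when the means are large. The proof in [4] applies a concentration bound derived for large parts to all partitions. It also counts $K^{(n+2)/2}$ partitions, although there are about $K^n/K!$.

### 4.2. Partition Recovery with a Size Floor

A floor is the natural repair, and it suffices for two clusters.

**Proposition 2.** *Let $K=2$, $\min_k\pi_k\ge\rho$ and $\ln p\le n$, and let $\mathcal P_n$ be compatible with floor $\rho$. Whp every maximizer of (3) with score (2) has error at most $Ab/\xi_2$, where $A$ depends only on $\rho$.*

With more clusters, even prescribing the sizes does not help.

**Theorem 1** (Failure for three or more clusters). *Fix $K\ge3$, $\rho>0$, $b_0\ge1$, the set $I$, and $\varepsilon,\gamma\in(0,1)$. There are constants $B_0$ and $\Gamma$ with the following property. Let $B\ge B_0$, $\Delta\ge\Gamma B$, $1\le b\le b_0$ and $2\le p\le e^n$, and let $\mathcal P_n$ be size-defined with floor $\rho$. Under $\mathcal M(2,\Delta,B)$, whp every maximizer $(\hat C,\hat w,\hat\tau)$ of (3) with score (2) satisfies:*

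*(a) $\operatorname{err}(\hat C)\ge1-2/K-\varepsilon$;*

*(b) $\hat w_2=0$, provided that $K\ge4$ and $p\ge e^{\gamma n}$.*

**Remark 1.** Take $\Delta=\Gamma B$ with $B$ large. Then (4) holds, so part (a) applies to fixed mixtures that satisfy the assumptions of [4]. Part (b) needs exponential dimension when the means are fixed. However, we may take $\varepsilon=\gamma=1/r$ and let $r$ grow slowly with $n$. For $K\ge4$, this gives a sequence of mixtures satisfying those assumptions, including $\ln p=o(n)$, on which variable 2 is discarded whp.

### 4.3. The Growth Barrier

**Theorem 2** (Lower bound for all ratio scores). *For each $K\ge3$ there is $\varepsilon_K>0$ with the following property. Let $\Phi$ be a ratio score with*

$$\limsup_{t\to\infty}\frac{h(t)}{\sqrt{\ln t}}=\infty.$$

*For every $B>0$ and every fixed $p\ge2$, there are $K_0$ and arbitrarily large $\Delta$ such that, under $\mathcal M(K_0,\Delta,B)$, whp every maximizer of (3) has error at least $\varepsilon_K$. This holds for every $b\ge1$ and every compatible size-defined family.*

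Since $\xi=4B^2$ is arbitrary, no lower bound on the separation guarantees recovery with such a score. The theorem excludes every positive power of the linear-growth scores in Section 3.3, and even $\ln F_j$. The next result shows that the rate is sharp.

Call variable $j$ *retained* if $\hat w_j>0$ and its score at $\hat C$ exceeds that of every noise variable.

**Theorem 3** (The barrier is attained). *Let $a_j=\sqrt{\ln F_j}$, so that $h(t)=\sqrt{\ln t}$. For $K\ge2$ and $\rho>0$ there is $A=A(K,\rho)$ with the following property. Take any fixed mixture with $\min_k\pi_k\ge\rho$, any fixed $b\ge\sqrt s$ and any compatible family, and let $\ln p=o(n)$. Whp every maximizer of (3) satisfies:*

*(a) every variable with $\beta_j\ge A$ is retained;*

*(b) if $\xi\ge A$, then $\operatorname{err}(\hat C)\le\varepsilon_\xi:=\exp(-\xi/8+A\sqrt\xi)$, and every variable with $\beta_j\ge\varepsilon_\xi$ is retained.*

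**Remark 2.** Theorem 3 needs no floor. Since $\beta_j\ge\rho\xi_1/2$ on $S$, part (a) retains all signal variables once $\xi_1\ge2A/\rho$. By comparison, (4) requires $\xi_1\ge2048\,s^2(\xi_2/\xi_1)^3\ln K$. The constant $1/8$ in (b) is optimal, because the Bayes classifier with known parameters errs with probability at least $\rho\,\mathbb P(\mathcal N(0,1)>\sqrt\xi/2)$.

### 4.4. Illustrative Example

Take $K=4$ and $p=2$, and place the class means at the corners of a square with a large side $\Delta$. At the true partition both variables have score (2) close to $\Delta^2/4$. The objective is therefore at most about $1.42\,\Delta^2/4$.

Now ignore variable 2 and cut each side at its median in variable 1. The within-part variance falls from 1 to $1-2/\pi$, so variable 1 alone scores about $2.75\,\Delta^2/4$. This partition has a larger objective, yet it misclassifies half of the points.

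With the score $\sqrt{\ln F_j}$ and $b\ge\sqrt2$, the same cut adds about $\ln2.75$ to the squared objective, and ignoring variable 2 removes about $\ln(1+\Delta^2/4)$. The gain from slicing is now bounded, while the loss is not.

## 5. Conclusions

### 5.1. Summary of the Contribution

With a compatible size floor, large separation guarantees partition recovery by the adjusted Davies–Bouldin criterion only for $K=2$. For $K\ge3$, the fastest growth of a ratio score that permits such a guarantee is $\sqrt{\ln t}$.

### 5.2. Limitations

The results concern global maximizers, as does the proof of the screening theorem in [4]. Algorithm 1 of [4] updates the partition by weighted $k$-means and need not reach a global maximizer. We make no claim about its output or its reported empirical performance. We do not treat ordinal or nominal variables. Theorem 3 is asymptotic for each fixed mixture and does not supply an efficient algorithm.

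## Appendix A. Proofs

We write $x\lesssim y$ for $x=O(y)$. Terms $o(1)$ refer to $n\to\infty$. They may depend on the fixed mixture, but they are uniform over partitions.

### Appendix A.1. Preliminaries

**Lemma A1.** *Let $\ln p\le n$ and $\rho>0$. There is $v_\rho>0$, depending only on $\rho$, such that whp every column of $X$ has variance at least $v_\rho$ on every set of at least $\rho n$ rows. Moreover, whp $n^{-1}\sum_iZ_{ij}^2\le9$ for all $j$.*

**Proof.** Given the labels, $m$ times the variance on $m$ fixed rows is noncentral $\chi^2_{m-1}$. It therefore stochastically dominates $\chi^2_{m-1}$. The Chernoff bound $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$ shows that the first assertion fails with probability at most $2^ne^n(2ev_\rho)^{(\rho n-1)/2}$. This tends to zero for small $v_\rho$. The second assertion follows from $\mathbb P(\chi_n^2\ge9n)\le e^{-2n}$. □

For a fixed column, whp $n^{-1}\sum_iZ_{ij}^4\le4$. By Cauchy–Schwarz, every set $E$ of rows then satisfies

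$$n^{-1}\sum_{i\in E}\big(|Z_{ij}|+Z_{ij}^2\big)\lesssim\sqrt{|E|/n}.\tag{A1}$$

In particular, moving $o(n)$ points between parts of linear size does not change the limiting means and variances of a fixed column.

### Appendix A.2. Proofs of the Propositions

**Proof of Proposition 1.** With $b=1$, a maximizer puts weight only on variables that attain $\max_{j,C,\tau}a_j(C,\tau)$. It suffices to find a noise score larger than $\max_{C,\tau}a_1$.

Let $K\ge3$. Whp column 1 has range at most $n$ and all its gaps are at least $n^{-3}$. Hence $a_1\le n^8$ for all $C$ and $\tau$. Take $C_1=\{1,2\}$ and $C_2=\{3,4\}$. With probability $\gtrsim n^{-20}$, a noise column has its first two entries in $[0,n^{-5}]$ and its next two in $[1,1+n^{-5}]$. The columns are independent, so whp one of them does. Its score is $\gtrsim n^{10}$.

Let $K=2$. One part has at least $n/2$ points, and whp column 1 has range $O(\sqrt{\ln n})$. Lemma A1 gives $a_1=O(\ln n)$ for all $C$ and $\tau$. With probability at least $e^{-2\ln^2n}$, a noise column has its first two entries in $[\ln n,\ln n+1]$. Whp one of them does. By Lemma A1, its score at $C_1=\{1,2\}$ is $\gtrsim\ln^2n$. □

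**Proof of Proposition 2.** Constants depend only on $\rho$. At a partition with error $o(1)$, identity (1) shows that the strongest variable has score $(\xi_2+2)/4+o(1)$. Hence $a_j(\hat C,\hat\tau)\ge\xi_2/(4b)$ for some $j$.

Let $\varepsilon=\operatorname{err}(\hat C)>0$, and consider the $2\times2$ table of parts against classes. Both diagonal sums are at least $\varepsilon n$, and whp both class totals are at least $\rho n/2$. So the two parts cannot both have an entry below $\rho\varepsilon n/4$. Some part $C_k$ therefore contains at least that many points of each class.

With $g=|\mu_{1j}-\mu_{2j}|$, Lemma A1 gives $\varepsilon g^2\lesssim1+v_{kj}\lesssim\sigma_{1j}+\sigma_{2j}$. It also gives $\theta_{12,j},\theta_{21,j}\lesssim g^2+1$. Thus $a_j\lesssim1/\varepsilon$, and so $\varepsilon\lesssim b/\xi_2$. □

### Appendix A.3. Proof of Theorem 1

Constants depend only on $K$, $\rho$, $b_0$ and $I$. We work on the event of Lemma A1, so every $\sigma_{kj}\gtrsim1$. In Steps 1–4 we write $x_i=X_{i1}$ and omit the index $j=1$ from $m$, $v$, $\sigma$ and $\theta$. Let $M$ be a large integer, chosen in terms of $\varepsilon$ and $\gamma$.

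**Step 1: Reduction to variable 1.** Let $c_k\in\{0,\Delta\}$ be the center of the side holding the majority of $C_k$, with ties resolved as 0. Define

$$L(C,\tau)=\frac1K\sum_k\max_{l\ne k}\frac{d_\tau(c_k-c_l)/\Delta^2}{\sigma_k+\sigma_l}.$$

The mean of $x$ over the majority points of $C_k$ is $c_k+O(1)$, and it lies within $\sqrt{2v_k}$ of $m_k$. So the mean of $(x-c_k)^2$ on $C_k$ is $\lesssim1+v_k\lesssim\sigma_k$. The function $\sqrt{d_\tau}$ is $\sqrt2$-Lipschitz, and Minkowski's inequality gives

$$\big|\sqrt{\theta_{kl}(\tau)}-\sqrt{d_\tau(c_k-c_l)}\big|\lesssim\sqrt{\sigma_k+\sigma_l}.$$

Consequently $a_1=\Delta^2L+O(\Delta)$.

Lemma A1 also gives $a_j\lesssim B^2$ for $j\ge2$, so the objective is at most $a_1+O(B^2)$. Putting all weight on variable 1 is feasible. Hence

$$L(C,\hat\tau)\le L(\hat C,\hat\tau)+\zeta\quad\text{for all }C\in\mathcal P_n,\qquad\zeta=O(1/\Delta+B^2/\Delta^2).\tag{A2}$$

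Choosing $\Gamma$ large makes $\zeta$ as small as we wish in terms of $M$. From now on $\tau=\hat\tau$. Every competing partition below has the same sizes as $\hat C$ and is therefore admissible.

**Step 2: At most one part is diffuse.** The smallest part has at most $n/K$ points, and the next smallest has at most $n/2$. The lighter side has probability at least $1/K$ and the heavier side at least $1/2$. Up to $o(n)$ points, we can therefore fill these two parts from opposite sides. The resulting partition has $L\gtrsim1$, so $L(\hat C)\gtrsim1$ by (A2). Thus $\hat C$ has two parts with different centers $c_k$ and with $\sigma_k\le V_0$, for a constant $V_0$.

Suppose that two parts $k,l$ have $\sigma_k,\sigma_l>V$, where $V>V_0$. Their union contains at least $n_k$ points of side 0 or at least $n_l$ points of side 1. Redistribute the union so that one of the two parts lies within a single side.

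That part now has $\sigma\lesssim1$, so its term in $L$ is $\gtrsim1$. The old terms of $k$ and $l$ were $O(1/V)$. No other term decreases, because its maximum was attained at an untouched part with $\sigma\le V_0$. For a large constant $V$ and small $\zeta$, this contradicts (A2). Hence at most one part has $\sigma_k>V$.

**Step 3: An exchange inequality.** In $L(\hat C)$, freeze the centers and the maximizing indices $l(k)$, which satisfy $\sigma_{l(k)}\le V_0$. The result is a convex, nonincreasing function $f(v_1,\dots,v_K)$. Put $g_k=-\partial f/\partial v_k\ge0$, evaluated at $\hat C$. If $\sigma_k\le V$, then $g_k\gtrsim1$. By Step 2, $g_k+g_l\gtrsim1$ for all $k\ne l$.

Exchange sets $U\subset\hat C_k$ and $U'\subset\hat C_l$ of equal size, both from the same side, and call the new partition $C'$. The sizes and centers are unchanged. With $t=\sum_{U'}x_i-\sum_Ux_i$,

$$v_k'=v_k+\frac1{n_k}\Big\{\sum_{U'}(x_i-m_k)^2-\sum_U(x_i-m_k)^2\Big\}-\frac{t^2}{n_k^2},$$

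and symmetrically for $l$. Since $L(C')\ge f(v')$, convexity yields

$$L(C')-L(\hat C)\ge\sum_Uq(x_i)-\sum_{U'}q(x_i)+(g_k+g_l)\frac{t^2}{n^2},\tag{A3}$$

where $q(x)=g_k(x-m_k)^2/n_k-g_l(x-m_l)^2/n_l$ has degree at most two.

**Step 4: Proof of (a).** Cut the line into $M$ intervals of equal standard normal probability. Each has length at least $1/M$. A *cell* consists of the observations on one side whose $Z_{i1}$ lies in one interval. Call a part *present* in a cell if it has at least $r=\lceil n/M^2\rceil$ points there.

Suppose that parts $k$ and $l$ are both present in seven cells of one side. From the first, third, fifth and seventh of these cells, form $r$ disjoint quadruples with values $y_1<y_2<y_3<y_4$. Take their members from parts $k,l,k,l$, respectively. Consecutive values differ by at least $1/M$.

The pattern $q(y_1)<q(y_2)>q(y_3)<q(y_4)$ is impossible, because $q'$ is affine. So each quadruple has a consecutive pair in which $q$ is at least as large at the point of $\hat C_k$ as at the point of $\hat C_l$. For at least $r/3$ quadruples, this pair occupies the same position. Exchange all those pairs.

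The difference of sums in (A3) is then nonnegative. All displacements have the same sign, so $|t|\ge r/(3M)$. Thus $L$ increases by $\gtrsim M^{-6}$, which contradicts (A2).

It follows that at most $6K^2$ cells have two parts present. Whp each cell has at most $n/M$ points. Moving at most $6K^2n/M+2MKr=O(n/M)$ points therefore turns $\hat C$ into a partition $\tilde C$ whose parts are unions of cells.

Each class has $n/(KM)+o(n)$ points in each cell of its side. Under any matching, $\tilde C$ classifies at most one class correctly in each of the $2M$ cells. Hence

$$1-\operatorname{err}(\hat C)\le2/K+O(1/M)+o(1),$$

which proves (a).

**Step 5: Variable 2 has a score near $1/2$.** Let $K\ge4$. In every cell, the empirical law of $\nu_{\phi_i}$ converges to a symmetric law on $[-K,K]$ with variance at least 1. By Step 4, its empirical law on each $\hat C_k$ is within total variation $O(1/M)$ of such a law.

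For independent symmetric $Y$ and $Y'$, we have $\mathbb E\,d_\tau(Y-Y')=\operatorname{Var}Y+\operatorname{Var}Y'$. Moreover, $X_{i2}/B-\nu_{\phi_i}$ has root mean square $O(1/B)$ on each part. By scale invariance and Minkowski's inequality,

$$a_2(\hat C,\hat\tau)\le\tfrac12+O(1/M+1/B).$$

Put $\kappa=\gamma/(8K^2)$. Choose $M$ and $B_0$ so that the right side is at most $\frac12+\kappa$.

**Step 6: Proof of (b).** Fix $C\in\mathcal P_n$ and a noise column $j$. Bound each maximum in (2) below by the mean and use (1). For all $\tau$,

$$a_j(C,\tau)\ge\big(1-O(1/n)\big)\Big\{\frac12+\frac{(m_{1j}-m_{2j})^2}{K^2(v_{1j}+v_{2j})}\Big\}.$$

The difference $m_{1j}-m_{2j}$ is centered normal with variance at least $4/n$, and it is independent of the two variances. For large $n$, the event $\{m_{1j}-m_{2j}\ge\sqrt\gamma,\ v_{1j}+v_{2j}\le3\}$ thus has probability at least $e^{-\gamma n/4}$. On this event, $a_j\ge\frac12+2\kappa$.

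The number of such columns is binomial with mean at least $e^{\gamma n/2}$. It is below $n$ with probability at most $\exp(-e^{\gamma n/2}/8)$. A union bound over $K^n$ partitions shows that, whp, at least $n$ noise variables satisfy $a_j\ge a_2+\kappa$ at $(\hat C,\hat\tau)$.

The Karush–Kuhn–Tucker conditions for $\hat w$ give $\lambda,\lambda'\ge0$ with $a_j\le\lambda+\lambda'\hat w_j$, and with equality when $\hat w_j>0$. Also $\lambda'=0$ unless $\|\hat w\|_2=1$. Hence $\lambda'\le\sum_j\hat w_ja_j\lesssim\Delta^2$.

If $\hat w_2>0$, then $\lambda\le a_2$, so $\lambda'\hat w_j\ge\kappa$ for at least $n$ variables. Summing gives $n\kappa\le\lambda'b\lesssim\Delta^2$, which is false for large $n$. □

### Appendix A.4. Proof of Theorem 2

There are finitely many splits, so one of them satisfies the growth hypothesis. Since $K\ge3$, one of its groups has $K_0\ge2$ members. Use this $K_0$ and put $\alpha=K_0(K-K_0)/K^2\le1/4$. Then $T_1\to\alpha\Delta^2+1$. In Steps 1 and 2, all ratios refer to variable 1 and $\tau=1/2$, and constants depend only on $K$.

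**Step 1: Slicing improves every ratio.** On each side, cut the range of $Z_{i1}$ into as many equiprobable intervals as the side has classes. This gives $K$ parts of size $n/K+o(n)$. Moving $o(n)$ points makes the partition admissible and, by (A1), does not affect its limiting moments.

Let $\varphi$ be the standard normal density, and let $m$ be the conditional mean on an interval $(y,y')$. Integration by parts gives

$$\int_y^{y'}(z-m)^2\varphi(z)\,dz=\int_y^{y'}\varphi(z)\,dz-(y'-m)\varphi(y')-(m-y)\varphi(y).$$

So all limiting variances are at most 1, and those on side 0 are strictly smaller. Parts on the same side have distinct limiting means. Hence there is $\kappa=\kappa(K)>1$ such that, for every large $\Delta$, whp

$$R_{kl}\ge\kappa^2\Delta^2/4\ \text{ across sides},\qquad R_{kl}\ge\kappa/2\ \text{ within sides},\qquad F\ge\kappa^2\alpha\Delta^2.\tag{A4}$$

**Step 2: Accurate partitions do not.** Let $\operatorname{err}(C)\le\varepsilon$ with $\varepsilon$ small, and label the parts by their matched classes. The points of class $k$ form a fraction $g=1-O(\varepsilon)$ of $C_k$. By (A1), they have mean $\bar x_k=\mu_{k1}+O(\sqrt\varepsilon)$ and variance $1+O(\sqrt\varepsilon)$. Decomposing the variance of $C_k$ between these points and the rest gives

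$$v_{k1}\ge1-O(\sqrt\varepsilon),\qquad(m_{k1}-\bar x_k)^2\le\frac{1-g}{g}\,v_{k1}.$$

Thus $|m_{k1}-\mu_{k1}|\lesssim\sqrt{\varepsilon v_{k1}}$, and (1) yields

$$R_{kl}\le\frac12+\frac12\Big(\frac{|\mu_{k1}-\mu_{l1}|}{\sqrt{v_{k1}+v_{l1}}}+O(\sqrt\varepsilon)\Big)^2.$$

Choose $\varepsilon=\varepsilon_K$ small. For every large $\Delta$, whp all such partitions satisfy

$$R_{kl}\le\kappa\Delta^2/4\ \text{ across sides},\qquad R_{kl}\le\kappa/2\ \text{ within sides},\qquad F\le\kappa\alpha\Delta^2.\tag{A5}$$

Their parts have at least $n/(2K)$ points. By Lemma A1, all ratios of the variables $j\ge2$ are then $O(1+B^2)$. Monotonicity gives $a_j\le a_*$ for $j\ge2$, where $a_*$ depends on $\Phi$, $K$ and $B$ but not on $\Delta$.

**Step 3: Choice of $\Delta$.** Let $H(t)$ be the square of $\Phi$ evaluated with $R_{kl}=t/4$ across sides, $R_{kl}=\kappa/2$ within sides, and $F=\alpha t$. Then $H$ is nondecreasing. By monotonicity and the choice of the split, $\limsup H(t)/\ln t=\infty$.

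If $H(\kappa t)-H(t)$ were bounded for large $t$, telescoping along powers of $\kappa$ would give $H(t)=O(\ln t)$. So there are arbitrarily large $\Delta$ with

$$H(\kappa^2\Delta^2)>H(\kappa\Delta^2)+pa_*^2.$$

By (A5) and Cauchy–Schwarz, every partition with error at most $\varepsilon_K$ has squared objective at most the right side. By (A4), the sliced partition with all weight on variable 1 has squared objective at least the left side. Hence no maximizer has error at most $\varepsilon_K$. □

### Appendix A.5. Proof of Theorem 3

Constants depend only on $K$ and $\rho$. Since $\ln p=o(n)$, Gaussian and Bernstein tail bounds give a sequence $r_n\to0$ that whp bounds, in absolute value:

- all entries of $n^{-1}Z^\top Z-I_p$;
- all class means of the columns of $Z$;
- all differences $T_j-1-\beta_j$.

Choose integers $N\to\infty$ with $Nr_n\to0$. These errors remain $o(1)$ when summed over any set $J$ of at most $s+N$ columns. Moreover $\|Z_J\|_{\rm op}^2\le2n$, so every set $E$ of rows satisfies

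$$\Big\|n^{-1}\sum_{i\in E}Z_{i,J}\Big\|^2\le2|E|/n.\tag{A6}$$

Fix a maximizer. Let $J$ consist of $S$ and the $N$ noise variables with the largest scores at $\hat C$, or all noise variables if there are fewer. Norms and sums over $j$ below refer to $J$.

**Step 1: The product of variances.** Let $E_{kl}=\hat C_k\cap\{i:\phi_i=l\}$ and $\omega_{kl}=|E_{kl}|/n$. Let $\bar z_{kl}$ be the mean of $Z_i$ on this block, taken as 0 if the block is empty. Then $W_j=W_j^0+Q_j$, where

$$W_j^0=n^{-1}\sum_iZ_{ij}^2-\sum_{k,l}\omega_{kl}\bar z_{kl,j}^2,\qquad Q_j=\sum_{k,l}\omega_{kl}(\mu_{lj}+\bar z_{kl,j}-m_{kj})^2.$$

Here $W_j^0$ is the pooled variance within blocks. Some block has at least $n/K^2$ points, so Lemma A1 gives $W_j^0\gtrsim1$. Also $W_j^0\le2$.

By (A6), $\omega_{kl}\|\bar z_{kl}\|^2\le2$. Hence $\sum_j(1-W_j^0)_+\lesssim1$, and so

$$\sum_j(-\ln W_j^0)_+\lesssim1.\tag{A7}$$

In particular, the squared scores of the noise variables in $J$ sum to $O(1)$. Every score outside $J$ is therefore $O(N^{-1/2})$, and the optimal objective is at most $(\sum_ja_j^2)^{1/2}+o(1)$.

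Now take an admissible partition with error $o(1)$, and a unit weight vector supported on $S$ and proportional to the scores there. This vector is feasible because $b\ge\sqrt s$. Its squared objective is $\sum_{j\in S}\ln(1+\beta_j)+o(1)$. Comparing the two bounds gives, at $\hat C$,

$$\sum_j\ln W_j\le o(1).\tag{A8}$$

**Step 2: Proof of (a).** By (A7) and (A8),

$$1+\tfrac12\sum_jQ_j\le\prod_j(1+Q_j/2)\le\prod_j\frac{W_j}{W_j^0}\lesssim1.\tag{A9}$$

Thus $W_j\lesssim1$ and $a_j^2\ge\ln(1+\beta_j)-O(1)$ on $S$. All noise scores are $O(1)$. So a variable with $\beta_j\ge A$ has a positive score that exceeds them all, if $A$ is large.

Any signal variable with such a score has $\hat w_j>0$. Suppose not. Then no noise variable has positive weight, since moving that weight to $j$ would increase the objective. Hence $\|\hat w\|_1\le\sqrt{s-1}<b$. Multiply $\hat w$ by $\sqrt{1-t^2}$ and give weight $t$ to $j$. For small $t>0$ this is feasible and strictly better, a contradiction.

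**Step 3: A first error bound.** Assume from now on that $\xi$ is large. By (A6) and (A9),

$$\sum_{k,l}\omega_{kl}\|\mu_l-m_k\|^2\lesssim1.$$

Each class $l$ has a block of mass at least $\rho/(2K)$. The mean of the part containing that block is within $O(1)$ of $\mu_l$. For large $\xi$, distinct classes give distinct parts. Relabel so that $\|m_k-\mu_k\|\lesssim1$ and $u_k:=n_k/n\gtrsim1$ for all $k$.

For $i\in\hat C_k$, put $y_i=\mu_{\phi_i}-\mu_k$. Let $D=n^{-1}\sum_i\|y_i\|^2$, and let $\delta$ be the fraction of points with $y_i\ne0$. The triangle inequality gives

$$D\lesssim1,\qquad\operatorname{err}(\hat C)\le\delta\le D/\xi.$$

**Step 4: Linearizing the product.** Define

$$D_j=n^{-1}\sum_iy_{ij}^2,\qquad G_j=n^{-1}\sum_iy_{ij}Z_{ij},\qquad U_j=\sum_ku_k(m_{kj}-\mu_{kj})^2.$$

Then $W_j-1=D_j+2G_j-U_j$, up to errors whose absolute values sum to $o(1)$.

We have $u_k(m_k-\mu_k)=n^{-1}\sum_{i\in\hat C_k}(y_i+Z_i)$. The contribution of the $y_i$ has squared norm at most $\delta D$. The set $\hat C_k$ differs from class $k$ in at most $\delta n$ points, so (A6) bounds the squared norm of the other contribution by $O(\delta)+o(1)$. Hence

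$$\sum_jU_j\lesssim\delta+o(1).\tag{A10}$$

As $S$ is fixed, whp $n^{-1}\sum_i\langle t,Z_{i,S}\rangle^4\le4\|t\|^4$ for all $t\in\mathbb R^S$. On each block $E_{kl}$ with $k\ne l$, apply Hölder's inequality with $t_j=\operatorname{sign}(G_j)(\mu_{lj}-\mu_{kj})$. This gives

$$\sum_j|G_j|\lesssim\sum_{k\ne l}\omega_{kl}^{3/4}\|\mu_l-\mu_k\|\lesssim\delta^{1/4}\sqrt D\lesssim\xi^{-1/4}\sqrt D.$$

Put $Y_+=\sum_j(W_j-1)_+$ and $Y_-=\sum_j(1-W_j)_+$. The last two displays show that $Y_-\lesssim\xi^{-1/4}\sqrt D+o(1)$, so $Y_-\le1/2$. By (A8),

$$(1+Y_+)(1-Y_-)\le\prod_jW_j\le1+o(1).$$

Therefore $Y_+-Y_-\le2Y_-^2+o(1)$. Together with (A10), this yields a constant $A_1\ge1$ such that

$$D+2\sum_jG_j\le A_1\xi^{-1/2}D+o(1).\tag{A11}$$

**Step 5: The exponent.** Put $\eta=2A_1\xi^{-1/2}\le1/2$. Rearranging (A11) gives

$$\frac\eta2D\le\sum_{k\ne l}\frac1n\sum_{i=1}^n\Big(2\langle\mu_k-\mu_l,Z_i\rangle-(1-\eta)\|\mu_k-\mu_l\|^2\Big)_++o(1).$$

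The averages on the right do not depend on the partition, and they converge to their expectations. With $r=\|\mu_k-\mu_l\|\ge\sqrt\xi$, each expectation is at most $2re^{-(1-\eta)^2r^2/8}$. This bound decreases in $r$ for $r\ge4$. Hence $D\lesssim\xi e^{-(1-\eta)^2\xi/8}$, and

$$\operatorname{err}(\hat C)\le\delta\lesssim\varepsilon_*:=\exp(-\xi/8+A_1\sqrt\xi).$$

**Step 6: Weak variables.** The difference $T_j-W_j$ is the variance of $(m_{kj})_k$ under the weights $u_k$. For a noise variable in $J$, it is at most $U_j\lesssim\varepsilon_*$. The noise variables outside $J$ have no larger scores. Thus $1-1/F_j\lesssim\varepsilon_*$ for every noise variable.

For a signal variable, the bound $u_k\gtrsim\pi_k$ and the triangle inequality give $\sqrt{T_j-W_j}\ge c\sqrt{\beta_j}-\sqrt{U_j}$, with a constant $c>0$. If $\beta_j\ge A_2\varepsilon_*$ for a large constant $A_2$, then

$$1-\frac1{F_j}\gtrsim\frac{\beta_j}{1+\beta_j}\ge\frac12\min(A_2\varepsilon_*,1),$$

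where the implied constant does not depend on $A_2$. For large $A_2$ and $\xi$, this exceeds the noise bound, so the variable is retained by the argument in Step 2. Enlarging $A$ absorbs all constants into $\varepsilon_\xi$ and proves (b). □
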